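# Learning Arbitrary Distributions from Samples and Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless likelihood comparisons are known to accelerate estimation in certain continuous parametric families. We determine their worst-case value for general classes of distributions, discrete or continuous, with no assumption of smoothness, identifiability or correct specification. From samples alone, a class of metric dimension $V$ can be learned to total variation error $\epsilon$ with $O(V/\epsilon^2)$ observations. We show that deterministic preferences reduce this to $O(V\sqrt R/\epsilon^{3/2}+R/\epsilon^3)$, where $R$ is the range of the log-likelihood. The smaller of the two bounds is optimal up to a universal constant. The result extends to Bradley–Terry preferences at every temperature and to flipped labels, and it identifies how sharp the feedback must be for a gain to appear. For the class of all distributions on $k$ symbols, deterministic preferences give sample complexity $\Theta(k/\epsilon^{3/2}+\log(1+k\epsilon)/\epsilon^3)$, which is attained in linear time.

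## 1. Introduction

Language models are trained both on examples and on comparisons between examples (Ouyang et al., 2022; Rafailov et al., 2023). To isolate what comparisons add, Jourdan, Yüce and Flammarion (2025) study a learner that receives pairs of samples together with a preference, their main example being a preference for the more likely sample. For Gaussian and Laplace location families, they show that deterministic preferences improve the estimation rate from $n^{-1/2}$ to nearly $n^{-1}$. Bradley–Terry preferences only improve the asymptotic variance.

Their fast rate needs a continuous, well-specified model whose parameter is identified by noiseless preferences alone. These conditions exclude the models that motivate the question, and the authors single out discrete distributions as a key open challenge. On a finite alphabet, deterministic preferences reveal at most an ordering, so it is unclear whether any acceleration survives.

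We show that it does survive in high dimension, and that it needs no regularity of the model. The general rate is $(V/n)^{2/3}$, where $V$ is the metric dimension of the class, up to a range factor and a term that does not depend on $V$.

An informal example explains the exponent. Put total mass $w$ on $k$ symbols whose probabilities are spread over a constant factor, and put the remaining mass on one more symbol. Change each of the $k$ probabilities by a relative amount $\epsilon/w$. The counts detect the change in a given symbol when $n\gtrsim kw/\epsilon^2$. The preferences detect it when the symbol is paired with one that it has overtaken. Those symbols have total mass about $\epsilon$, so this takes $n\gtrsim k/(w\epsilon)$. The hardest choice is $w=\sqrt\epsilon$, for which both routes need $k/\epsilon^{3/2}$ observations. Our main theorem shows that this example is the worst case for the dimension-dependent term.

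### 1.1. Contributions

- **General classes.** We prove an oracle inequality for any finite set of densities and any true distribution (Theorem 3.1). One formula covers deterministic preferences, Bradley–Terry preferences at any temperature, and label flips.
- **Discrete distributions.** We determine the sample complexity on $k$ symbols under deterministic preferences up to a constant, and attain it in linear time (Theorem 4.1).
- **Optimality.** We prove a lower bound for worst-case classes (Theorem 5.1). For deterministic preferences it matches the upper bound up to a constant. At positive temperature it still matches the dimension-dependent term, and it matches the other term up to a logarithm.

### 1.2. Related Work

**Learning distributions with feedback.** The observation model is due to Jourdan et al. (2025). Jourdan and Flammarion (2026) obtain nearly $n^{-1}$ rates from pointwise quality labels, again for continuous parametric families under geometric conditions. Both works obtain their acceleration from hard constraints. Onak and Sun (2018) study the stronger model in which a sample reveals its own probability. Work on reward learning, such as Zhu et al. (2023), estimates a reward rather than the law of the samples.

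**Density estimation by tests.** The bound $V/\epsilon^2$ goes back to Le Cam (1973), Birgé (1983) and Yatracos (1985); see Devroye and Lugosi (2001). Later work optimizes approximation factors and running times (Bousquet et al., 2019; Kale et al., 2026). We borrow the tournament score of Birgé (2006). Our additions are a robust test that uses preferences and a proof that the candidates surviving it form a low-dimensional set.

**Estimation with ordinal information.** Birgé (1987) and Devroye and Reddad (2019) treat monotone distributions, whose order is known in advance. Our $\epsilon^{-3}$ terms are the cost of that problem. The idea of first ranking and then solving a one-dimensional monotone problem appears in Xu et al. (2020) for Hölder regression. In their setting the design density is bounded below and unrelated to the target. Here the target is the design, so unlikely regions are rarely compared internally, and this produces the exponent $3/2$. Our sorting lemma concerns linear extensions of random orders (Alon et al., 1994). Counting by inversions is also used in noisy sorting (Mao et al., 2018).

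## 2. Problem Statement

**Density estimation.** Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a space $\mathcal X$, such as counting or Lebesgue measure. We write $q(A)=\int_Aq\,d\mu$ and $\|f\|=\int|f|\,d\mu$, so $\|p-q\|$ is twice the total variation distance. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

**Preference feedback.** Let $p$ be the unknown density and $\ell_p(x,y)=\log p(x)-\log p(y)$. We observe $n$ independent copies of $(X,Y,Z)$, where $(X,Y)\sim p^{\otimes2}$, $Z\in\{\pm1\}$ and

$$\mathbb E[Z\mid X,Y]=\psi(\ell_p(X,Y)),\qquad \psi(t)=\gamma\tanh(\beta t/2).$$

This is a Bradley–Terry label with inverse temperature $\beta\in(0,\infty]$, flipped with probability $(1-\gamma)/2$, where $\gamma\in(0,1]$. Both parameters are known. For $\beta=\infty$ we set $\psi=\gamma\operatorname{sign}$, and a tie is reported as $Z=0$. The stochastic and deterministic models of Jourdan et al. (2025) are $(\beta,\gamma)=(1,1)$ and $(\infty,1)$.

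The sample complexity $n(\mathcal F,\epsilon)$ of a class $\mathcal F$ is the least $n$ for which some estimator satisfies $\|\hat p-p\|\le\epsilon$ with probability at least $2/3$ for every $p\in\mathcal F$.

**Dimension and range.** Fix $\epsilon\in(0,1)$ and a finite set $\mathcal Q$ of densities, typically an $\epsilon$-net of a class.

- $\mathcal Q$ has *dimension* $V\ge1$ if $|\{q'\in\mathcal Q:\|q'-q\|\le r\epsilon\}|\le e^{Vr}$ for all $q\in\mathcal Q$ and $r\ge1$. One can always take $V=\max\{1,\log|\mathcal Q|\}$.
- $\mathcal Q$ has *range* $R\ge1$ if some interval $J$ of length $R$ satisfies $q(\{\log q\notin J\})\le\epsilon$ for all $q\in\mathcal Q$. On a finite alphabet, one can always take $R=\max\{1,\log(|\mathcal X|/\epsilon)\}$.

Both are properties of the candidates and place no restriction on $p$. We write $q^\star$ for an element of $\mathcal Q$ closest to $p$, and $\mathrm{opt}=\|q^\star-p\|$.

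### 2.1. Sample-only Tournament

A *tournament* runs a test on some pairs of $\mathcal Q$, and each test names a winner. The score $\mathrm{sc}(q)$ is the largest distance from $q$ to a candidate that beats it, or $0$ if there is none. The next two lemmas are standard. Throughout, $\delta\in(0,1)$.

**Lemma 2.1.** *Let $\kappa>0$ and $C_0\ge1$. Suppose that $q^\star$ loses any test against a candidate at distance $\Delta\ge C_0(\mathrm{opt}+\epsilon)$ with probability at most $e^{-n\epsilon\Delta/\kappa}$. If $n\ge C\kappa(V+\log(1/\delta))/\epsilon^2$, then $\mathrm{sc}(q^\star)\le C_0(\mathrm{opt}+\epsilon)$ with probability at least $1-\delta$.*

**Lemma 2.2.** *If $n\ge C(V+\log(1/\delta))/\epsilon^2$, a sample-only estimator $\hat q\in\mathcal Q$ satisfies $\|\hat q-p\|\le C(\mathrm{opt}+\epsilon)$ with probability at least $1-\delta$.*

## 3. Preference-based Estimator

The effect of preferences is described by two quantities:

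$$\Gamma=\min\left\{1,\ \frac{\sqrt{R\epsilon}}{\gamma}+\frac{R}{\gamma^2\beta}\right\},\qquad D=R\min\left\{\beta,\frac1\epsilon\right\}.\tag{1}$$

Our main result replaces the dimension $V$ in Lemma 2.2 by $\Gamma V+D$.

**Theorem 3.1.** *Let $\mathcal Q$ have dimension $V$ and range $R$, and let*

$$n\ge\frac{C}{\epsilon^2}\Big(\min\{V,\ \Gamma V+D\}+\log(1/\delta)\Big).$$

*There is an estimator $\hat q\in\mathcal Q$ such that, for every density $p$, with probability at least $1-\delta$,*

$$\|\hat q-p\|\le C\Big(\min_{q\in\mathcal Q}\|q-p\|+\epsilon\Big).$$

For deterministic preferences and constant $\delta$, it therefore suffices that

$$n\gtrsim \frac{V\sqrt R}{\epsilon^{3/2}}+\frac R{\epsilon^3},\qquad\text{that is,}\qquad \epsilon\gtrsim R^{1/3}\Big(\frac Vn\Big)^{2/3}+\Big(\frac Rn\Big)^{1/3}.$$

**Role of noise.** Hard constraints are not needed. At $\beta=\infty$, flipping labels multiplies the first term by $1/\gamma$ and leaves the exponent unchanged. For $\gamma=1$ and $R\epsilon\le1$, the temperature gives three regimes, all tight by Theorem 5.1.

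| Inverse temperature | Dimension-dependent term |
|---|---|
| $\beta\le R$ | $V/\epsilon^2$ |
| $R\le\beta\le\sqrt{R/\epsilon}$ | $VR/(\beta\epsilon^2)$ |
| $\beta\ge\sqrt{R/\epsilon}$ | $V\sqrt R/\epsilon^{3/2}$ |

### 3.1. Upper Bound on the Estimation Error

If $V\le\Gamma V+D$, Theorem 3.1 is Lemma 2.2. We may therefore assume $\Gamma<1$, which implies $D\ge1$.

**Profiles.** Let $N=\lceil D\rceil$ and $h=R/N$. Cut $J$ into $N$ intervals of length $h$, and let $L_1,\dots,L_N\subset(0,\infty)$ be their images under the exponential map. The *profile* $\pi(q)\in\mathbb R^N$ records the mass in each horizontal slice under the graph of $q$:

$$\pi_j(q)=\int\big|[0,q(x)]\cap L_j\big|\,d\mu(x),$$

where $|\cdot|$ denotes length. Since the slices are disjoint, $\|\pi(q)-\pi(q')\|_1\le\|q-q'\|$.

**Crossing pairs.** A pair $q,q'$ at distance $\Delta$ is *crossing* if

$$\Delta\ge1600\,\epsilon\qquad\text{and}\qquad\|\pi(q)-\pi(q')\|_1\le\Delta/4 .$$

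For such a pair, much of the mass that leaves a slice at some points enters the same slice at other points. If the likelihood ratios involved are far from one, the samples detect the change. Otherwise many points move in opposite directions through the same likelihood levels, and the preferences detect it. The following lemma is the main step of the proof.

**Lemma 3.2.** *For each crossing pair at distance $\Delta$, there is a test based on $n$ observations with the following property. If $p$ is within distance $c\Delta$ of one member of the pair, that member loses with probability at most $\exp(-cn\epsilon\Delta/\Gamma)$.*

**The estimator.** Split the data into two halves.

1. On the first half, run the test of Lemma 3.2 on every crossing pair and compute the scores.
2. Scan $\mathcal Q$ in order of nondecreasing score. Keep $q$ if its distance to every previously kept candidate exceeds $\max\{\mathrm{sc}(q),1600\epsilon\}$.
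3. On the second half, apply Lemma 2.2 to the set $\mathcal K$ of kept candidates.

The set $\mathcal K$ contains no crossing pair, so the profile map embeds it in $\ell_1^N$ with distortion at most $4$. Thus Step 3 works in dimension $N$, whatever the size of $\mathcal Q$. Appendix B gives the proofs.

**Positive examples.** Suppose that $\mathcal X$ is finite and that $\theta\mapsto p_\theta$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, from the unit ball of a norm on $\mathbb R^W$ into $L^1$. This covers smooth autoregressive models of bounded length. An $\epsilon$-net has dimension $V=W\log(1+2\Lambda/\epsilon)$, and Theorem 3.1 applies even if $\theta$ is not identifiable. The theorem also changes nonparametric exponents.

**Corollary 3.3.** *Let $\mathcal H$ be the class of densities on $[0,1]^d$ with $s$-Hölder norm at most $\Lambda$, where $\Lambda\ge\Lambda_0(s,d)$. For deterministic preferences and small $\epsilon$,*

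$$c\,\epsilon^{-d/s-3/2}\le n(\mathcal H,\epsilon)\le C\Big(\epsilon^{-d/s-3/2}\sqrt{\log(1/\epsilon)}+\epsilon^{-3}\log(1/\epsilon)\Big),$$

*where $c,C$ depend on $s,d,\Lambda$.*

For $d\ge3s/2$, the classical rate $n^{-s/(2s+d)}$ thus becomes $n^{-s/(3s/2+d)}$, up to logarithms.

**Negative examples.** Theorem 3.1 gives no gain when $V\lesssim D$. For deterministic preferences this is unavoidable: strictly decreasing distributions all generate the same labels. The theorem also does not recover the $n^{-1}$ rate of Jourdan et al. (2025) for location families, which uses their additional structure.

## 4. Discrete Distributions

Let $\mathcal P_k$ be the class of all distributions on $k$ symbols. From samples alone, its sample complexity is $\Theta(k/\epsilon^2)$ (see Canonne, 2020). A maximal $\epsilon$-separated subset has dimension $2k$, so Theorem 3.1 applies for all $\beta$ and $\gamma$. For deterministic preferences, a direct algorithm removes the extra logarithms and is efficient.

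**Theorem 4.1.** *There is a universal $\epsilon_0>0$ such that, for deterministic preferences, all $k\ge2$ and all $\epsilon\le\epsilon_0$,*

$$n(\mathcal P_k,\epsilon)=\Theta\left(\frac{k}{\epsilon^{3/2}}+\frac{\log(1+k\epsilon)}{\epsilon^3}\right).$$

*The upper bound is attained with $O(n+k)$ arithmetic operations.*

Preferences therefore save at most a constant factor when $k\le1/\epsilon$. They save a factor of order $\epsilon^{-1/2}$ once $k\ge\epsilon^{-3/2}\log(1/\epsilon)$.

**The estimator.** If $k\epsilon\le1$, use the empirical distribution. Otherwise, take three independent batches of size $n=\lceil k\epsilon^{-3/2}+\epsilon^{-3}\log(1+k\epsilon)\rceil$, and set $\tau_j=2^jn\epsilon^2/k^2$.

1. **Bucket.** Let $\tilde p$ be the empirical distribution of the $X_i$ in the first batch. For each $j\ge0$ with $\tau_j\le\epsilon$, let $B_j=\{x:\tau_j\le\tilde p(x)<2\tau_j\}$.
2. **Sort.** Order each $B_j$ by any topological sort of its internal comparisons in the second batch, with winners first. Resolve a reported tie in favor of the smaller index. Cut the list into consecutive bins of size $\lceil\epsilon|B_j|\rceil$, the last possibly smaller. Each symbol outside the buckets forms its own bin.
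3. **Average.** Spread the empirical mass of each bin in the third batch uniformly over that bin.

The analysis rests on a bound for topological sorts that does not depend on the number of items.

**Lemma 4.2.** *Consider a finite totally ordered set and $n$ independent rounds. Each round reveals the order of at most one pair, and each pair is revealed with probability at least $\lambda/n>0$. Let $T$ be the set of the first $t$ items. Let $\hat T$ be the set of the first $t$ items in any ordering consistent with the revealed pairs. Then $\mathbb E|T\triangle\hat T|\le6/\lambda$.*

## 5. Lower Bound

Let $D'=R\min\{\beta/\log(e+\beta),\,1/\epsilon\}$, so that $D'=D=R/\epsilon$ when $\beta=\infty$.

**Theorem 5.1.** *Let $V\ge1$, $R\ge3$, $\epsilon\le\epsilon_0$, $\beta\in(0,\infty]$ and $\gamma\in(0,1]$. There is a set $\mathcal Q$ of at most $e^V$ distributions on a finite alphabet, with all log-probabilities in one interval of length $R$, such that*

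$$n(\mathcal Q,\epsilon)\ge\frac{c}{\epsilon^2}\min\{V,\ \Gamma V+D'\}.$$

For deterministic preferences, the worst-case sample complexity over such classes is therefore

$$\Theta\left(\min\left\{\frac V{\epsilon^2},\ \frac{V\sqrt R}{\epsilon^{3/2}}+\frac R{\epsilon^3}\right\}\right).$$

For $\beta=1$ we have $\Gamma=1$, so preferences save at most a constant factor in the worst case. This is a finite-sample counterpart of the modest variance reduction found by Jourdan et al. (2025).

## 6. Perspectives

Likelihood preferences reduce the worst-case cost of learning a high-dimensional distribution, including on discrete spaces and under noise and misspecification. The gain requires an accuracy $\epsilon\ll\gamma^2/R$ and an inverse temperature $\beta\gg R/\gamma^2$. Since $R$ typically grows with the length of a text, this suggests that comparisons of short segments may be more useful than comparisons of whole responses.

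Several questions remain. The estimator of Theorem 3.1 enumerates a net and needs to know the link $\psi$. At finite $\beta$, a logarithmic gap remains between $D$ and $D'$. Finally, we have not treated prompts, or rewards that are not determined by the likelihood.

## Appendix A. Outline

Appendix B proves Theorem 3.1 and its lemmas. Appendix C proves the upper bound of Theorem 4.1. Appendix D proves Theorem 5.1 and the lower bound of Theorem 4.1. Appendix E proves Corollary 3.3.

## Appendix B. Proofs of Sections 2 and 3

### B.1. Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, group the opponents of $q^\star$ by the integer $r\ge1$ with $r\epsilon\le\Delta<(r+1)\epsilon$. The failure probability is at most $\sum_{r\ge1}\exp(2Vr-n\epsilon^2r/\kappa)\le\delta$.

For Lemma 2.2, test every pair $q,q'$ by comparing the empirical frequency of $A=\{q>q'\}$ with $(q(A)+q'(A))/2$. We have $q(A)-q'(A)=\Delta/2$. By Hoeffding's inequality, a member within distance $\Delta/4$ of $p$ loses with probability at most $e^{-n\Delta^2/32}$. So Lemma 2.1 applies with $C_0=4$ and $\kappa=32$. Let $\hat q$ minimize the score. If $\hat q\ne q^\star$, one of them beats the other, and hence $\|\hat q-q^\star\|\le\max\{\mathrm{sc}(\hat q),\mathrm{sc}(q^\star)\}=\mathrm{sc}(q^\star)$. ∎

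### B.2. Proof of Lemma 3.2

Recall that $\Gamma<1$. Set

$$a=\frac{\gamma^2\Gamma}{R}=\gamma\sqrt{\frac\epsilon R}+\frac1\beta,\qquad h_0=\frac RD=\max\Big\{\frac1\beta,\epsilon\Big\}.$$

Since $\sqrt{R\epsilon}\le\gamma\Gamma<\gamma$ and $D\le N\le2D$, we have

$$h_0/2\le h\le h_0\le a\le Ra\le1,\qquad a\ge\epsilon/\Gamma.\tag{2}$$

Let $q,q'$ be a crossing pair. Put $\bar q=\max\{q,q'\}$ and $u=|\log(q/q')|\in[0,\infty]$, with $u=0$ where $q=q'$. Where $u$ is finite,

$$u\min\{q,q'\}\le|q-q'|\le u\bar q.$$

**Case 1: $\int_{\{u>a\}}|q-q'|\ge\Delta/16$.**

After exchanging $q$ and $q'$ if necessary, the set $A=\{q>e^aq'\}$ satisfies $q(A)-q'(A)\ge\Delta/32$. Also $q(A)\le\Delta/(1-e^{-a})\le2\Delta/a$.

The test compares the frequency of $A$ among the $X_i$ with the midpoint $(q(A)+q'(A))/2$. If $p$ is within $\Delta/128$ of one member, then $p(A)\le3\Delta/a$, and $p(A)$ lies on that member's side of the midpoint by at least $\Delta/128$. Bernstein's inequality bounds the error probability by $e^{-cna\Delta}$, which suffices by (2).

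**Case 2: $\int_{\{u>a\}}|q-q'|<\Delta/16$.**

*Step 1: matching mass within slices.* Let $I(x)$ be the interval with endpoints $q(x)$ and $q'(x)$, so that $\int|I|\,d\mu=\Delta$. Call $x$ *good* if $48\epsilon\le u(x)\le a$ and both $\log q(x)$ and $\log q'(x)$ lie in $J$. The other points contribute little to $\Delta$:

- points with $u>a$ contribute less than $\Delta/16$;
- points with $u<48\epsilon$ contribute at most $48\epsilon\int\bar q\le96\epsilon$;
- the remaining ones satisfy $|q-q'|\le2\min\{q,q'\}$, so they contribute at most $4\epsilon$ by the definition of $J$.

As $\Delta\ge1600\epsilon$, the total is at most $\Delta/8$.

For good $x$, obtain $I^\circ(x)$ from $I(x)$ by removing from each end an interval of logarithmic length $u(x)/48$. This removes length at most $u\bar q/24\le|I(x)|/8$, because $\bar q\le e\min\{q,q'\}$. For other $x$, let $I^\circ(x)=\emptyset$. Define

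$$f_j(x)=|I^\circ(x)\cap L_j|\,\mathbf 1\{q(x)>q'(x)\},\qquad g_j(y)=|I^\circ(y)\cap L_j|\,\mathbf 1\{q(y)<q'(y)\},$$

and let $F_j,G_j$ be their integrals. We have shown that $\sum_j(F_j+G_j)\ge3\Delta/4$.

By the definition of the profile,

$$\pi_j(q)-\pi_j(q')=\int_{\{q>q'\}}|I\cap L_j|\,d\mu-\int_{\{q<q'\}}|I\cap L_j|\,d\mu .$$

These two integrals are at least $F_j$ and $G_j$, and their excesses sum over $j$ to at most $\Delta/4$. The crossing condition then gives $\sum_j|F_j-G_j|\le\Delta/2$. Therefore $\sum_j\min\{F_j,G_j\}\ge\Delta/8$.

Let $\mathcal J=\{j:\min\{F_j,G_j\}\ge\Delta/(16N)\}$ and

$$w(x,y)=\sum_{j\in\mathcal J}\frac{f_j(x)g_j(y)}{\max\{F_j,G_j\}} .$$

Its total mass is $\sum_{j\in\mathcal J}\min\{F_j,G_j\}\in[\Delta/16,\Delta]$. Each of its two marginals is at most $|I|\le u\bar q$ at good points and vanishes elsewhere.

*Step 2: the kernel.* On $\{w>0\}$, define

$$K=\frac{w(x,y)}{\bar q(x)\bar q(y)},\qquad U=u(x)+u(y)=\ell_q(x,y)-\ell_{q'}(x,y),\qquad\rho=\min\{1,U/h\}.$$

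Every expression with a factor $K$ is set to zero outside $\{w>0\}$. Note that $U/\rho=\max\{U,h\}\le2a$.

We have $f_j(x)\le\bar q(x)\min\{h,U\}$ and $\sum_jg_j(y)\le\bar q(y)U$. With $N=R/h$, this gives $K\le16R\rho U/\Delta$, and so

$$K/\rho\le K/\rho^2\le32Ra/\Delta.\tag{3}$$

The marginal bound on $w$ gives, for good $x$,

$$\int\frac K\rho(x,y)\,\bar q(y)\,d\mu(y)\le\frac{u(x)}{\min\{1,u(x)/h\}}=\max\{u(x),h\}\le a,$$

and likewise with $x$ and $y$ exchanged. Let $\eta=\|p-q\|$ and suppose $\eta\le\Delta$. Expand

$$p^{\otimes2}-q^{\otimes2}=(p-q)\otimes q+q\otimes(p-q)+(p-q)^{\otimes2}.$$

Using (2) and (3), we obtain

$$\iint\frac K\rho\,\big|p^{\otimes2}-q^{\otimes2}\big|\le2a\eta+\frac{32Ra}\Delta\eta^2\le34\eta.\tag{4}$$

*Step 3: the link.* We claim that on $\{w>0\}$, for all real $t$,

$$\psi(\ell_q)-\psi(\ell_{q'})\ge c\gamma\rho,\qquad|\psi(t)-\psi(\ell_q)|\le C\gamma\,\frac\rho U\min\{1,|t-\ell_q|\}.\tag{5}$$

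Since $|\psi|\le\gamma$ and $\rho/U\ge1/2$, it is enough to prove the second bound with $|t-\ell_q|$ in place of the minimum.

If $w(x,y)>0$, then $I^\circ(x)$ and $I^\circ(y)$ meet a common slice, whose logarithmic length is $h$. The trimming therefore ensures that

$$\ell_q\ge U/48-h,\qquad\ell_{q'}\le h-U/48.$$

Suppose first that $U\ge96h$. Then $\rho=1$, and both $\ell_q$ and $-\ell_{q'}$ are at least $U/96\ge h$. As $\beta h\ge1/2$, the first bound follows. The function $\psi$ is concave on $(0,\infty)$ with values in $[0,\gamma]$, so its slope on $[\ell_q/2,\infty)$ is at most $2\gamma/\ell_q$. For $t<\ell_q/2$ we use $|\psi(t)-\psi(\ell_q)|\le2\gamma$. In both cases $|\psi(t)-\psi(\ell_q)|\le4\gamma|t-\ell_q|/\ell_q$, which gives the second bound.

Suppose next that $U<96h$. Both points are good, so $U\ge96\epsilon$ and hence $h>\epsilon$. By (2), $h_0=1/\beta$ and $1/2\le\beta h\le1$. Both $\ell_q$ and $\ell_{q'}$ lie in $[-97/\beta,97/\beta]$, where $\psi'\ge c\gamma\beta$. This gives the first bound. The second holds because $\psi$ is $(\gamma\beta/2)$-Lipschitz and $\beta\le1/h\le96\rho/U$.

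*Step 4: the test and its mean.* Define

$$T(x,y,z)=K\,\frac{2z-\psi(\ell_q)-\psi(\ell_{q'})}{\psi(\ell_q)-\psi(\ell_{q'})}.$$

The test declares $q$ the winner if $\sum_iT(X_i,Y_i,Z_i)>0$, and $q'$ otherwise. The substitution $(q,q',x,y,z)\mapsto(q',q,y,x,-z)$ changes the sign of $T$, and $(Y,X,-Z)$ has the same law as $(X,Y,Z)$. It therefore suffices to bound $\mathbb P(\sum_iT(X_i,Y_i,Z_i)\le0)$ when $\eta=\|p-q\|\le c\Delta$.

The conditional mean of $T$ given $(X,Y)=(x,y)$ is

$$\bar T=K+2K\,\frac{\psi(\ell_p)-\psi(\ell_q)}{\psi(\ell_q)-\psi(\ell_{q'})}.$$

We set $\bar T=K$ where $p(x)p(y)=0$. Let $\xi=\min\{1,|\log(p/q)|\}$ on $\{q>0\}$, and note that $q\xi\le2|p-q|$. By (5),

$$|\bar T|\le C\frac K\rho,\qquad|\bar T-K|\le CK\Big(\frac{\xi(x)}{u(x)}+\frac{\xi(y)}{u(y)}\Big).$$

The marginal bounds on $w$ now give $\iint|\bar T-K|\,q^{\otimes2}\le C\int q\xi\le C\eta$. At good points $q\ge\bar q/e$, so $\iint Kq^{\otimes2}\ge e^{-2}\Delta/16$. Changing measure with (4), we get

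$$\mathbb ET=\iint\bar T\,p^{\otimes2}\ge\frac{\Delta}{16e^2}-C\eta\ge\frac\Delta{200},$$

provided the constant in $\eta\le c\Delta$ is small enough.

*Step 5: concentration.* By (5), $|T|\le CK/(\gamma\rho)$. Using (3), (4) and $Ra=\gamma^2\Gamma$,

$$|T|\le\frac{C\Gamma}\Delta,\qquad\mathbb ET^2\le\frac{CRa}{\gamma^2\Delta}\iint Kp^{\otimes2}\le\frac{C\Gamma}{\Delta}(\Delta+34\eta)\le C\Gamma.$$

Bernstein's inequality bounds the error probability by $\exp(-cn\Delta^2/\Gamma)$. Since $\Delta\ge\epsilon$, the lemma follows. ∎

### B.3. Proof of Theorem 3.1

By Lemma 3.2, we can apply Lemma 2.1 to the first half of the data with $\kappa=C\Gamma$. Thus $\mathrm{sc}(q^\star)\le C(\mathrm{opt}+\epsilon)$ with probability at least $1-\delta/2$. Either $q^\star$ is kept, or it lies within $\max\{\mathrm{sc}(q^\star),1600\epsilon\}$ of a kept candidate. On this event,

$$\min_{q\in\mathcal K}\|q-p\|\le C(\mathrm{opt}+\epsilon).\tag{6}$$

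Now take distinct $q',q\in\mathcal K$, with $q$ scanned later. Their distance exceeds $\mathrm{sc}(q)\ge\mathrm{sc}(q')$, so neither beat the other. Hence they were not tested and are not crossing. Their distance also exceeds $1600\epsilon$, so

$$\|\pi(q)-\pi(q')\|_1>\|q-q'\|/4>400\epsilon.$$

The elements of $\mathcal K$ within $r\epsilon$ of a given one thus have $400\epsilon$-separated profiles in an $\ell_1^N$-ball of radius $r\epsilon$. Comparing volumes, there are at most $(1+r/200)^N\le e^{Nr}$ of them. So $\mathcal K$ has dimension $N\le2D$ for every outcome of the first half.

Condition on the first half and apply Lemma 2.2 to $\mathcal K$ with failure probability $\delta/2$. Together with (6), this proves the theorem. ∎

## Appendix C. Proofs of Section 4

### C.1. Proof of Lemma 4.2

For a set $S$ of $t$ items, let $\mathrm{inv}(S)$ be the number of pairs $x\notin S$, $y\in S$ in which $x$ truly precedes $y$. Every pair in $(T\setminus S)\times(S\setminus T)$ is of this kind, so $|T\triangle S|\le2\sqrt{\mathrm{inv}(S)}$. If $\hat T=S$, none of these $\mathrm{inv}(S)$ pairs was revealed. Hence $\mathbb P(\hat T=S)\le e^{-\lambda\,\mathrm{inv}(S)}$.

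List, for each member of $S$, the number of non-members that precede it. This list is an integer partition of $\mathrm{inv}(S)$, and it determines $S$. The generating function of partitions gives

$$\log\mathbb Ee^{\lambda\,\mathrm{inv}(\hat T)/2}\le\log\sum_Se^{-\lambda\,\mathrm{inv}(S)/2}\le-\sum_{i\ge1}\log(1-e^{-\lambda i/2})=\sum_{r\ge1}\frac1{r(e^{\lambda r/2}-1)}\le\frac4\lambda.$$

By Jensen's inequality, $\mathbb E\,\mathrm{inv}(\hat T)\le8/\lambda^2$. Thus $\mathbb E|T\triangle\hat T|\le2\sqrt8/\lambda\le6/\lambda$. ∎

### C.2. Proof of the Upper Bound in Theorem 4.1

It suffices to show $\mathbb E\|\hat p-p\|\le C\epsilon$. Markov's inequality and a rescaling of $\epsilon$ then give the claim.

If $k\epsilon\le1$, the stated sample size is of order $k/\epsilon^2$, and the empirical distribution has expected error at most $\sqrt{k/n}$. Assume now that $k\epsilon>1$. The choice of $n$ gives

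$$k\sqrt{\tau_0/n}=\epsilon,\qquad\frac1{n\tau_0}\le\epsilon,\qquad\frac kn\le\epsilon,\qquad\frac\epsilon{\tau_0}\le2(k\epsilon)^2.\tag{7}$$

For each symbol $x$, the binomial variance gives

$$\mathbb E\big(\sqrt{\tilde p(x)}-\sqrt{p(x)}\big)^2\le1/n.\tag{8}$$

Let $\Pi$ be the operator that averages a function over each bin. It is a contraction in $\|\cdot\|$. We bound $\|\hat p-\Pi p\|$ and $\|p-\Pi p\|$ separately.

**Variance.** Given the first two batches, $\mathbb E\|\hat p-\Pi p\|\le\sum_{\text{bins }B}\sqrt{p(B)/n}$. By (7) and (8), the singletons with $\tilde p(x)<\tau_0$ contribute at most $k\sqrt{\tau_0/n}+k/n\le2\epsilon$ in expectation.

Every other symbol outside the buckets has $\tilde p(x)>\epsilon$, so there are at most $1/\epsilon$ of them. By (7), there are at most $C\log(1+k\epsilon)$ buckets, each with at most $\lceil1/\epsilon\rceil$ bins. By Cauchy–Schwarz, all these bins contribute at most $\sqrt{C\log(1+k\epsilon)/(n\epsilon)}\le C\epsilon$.

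**Bias.** Call $x\in B_j$ *regular* if $\tau_j/2\le p(x)\le4\tau_j$. Define a function $f$ on $B_j$ as follows. Assign to the $i$-th regular symbol in the computed order the $i$-th largest probability among the regular symbols of $B_j$. Extend $f$ to the rest of $B_j$ so that it is nonincreasing along the computed order, with values in $[0,4\tau_j]$. Outside the buckets, set $f=p$. Then

$$\|p-\Pi p\|\le\|f-\Pi f\|+2\|p-f\|.$$

A bin of size $m$ contributes to $\|f-\Pi f\|$ at most $m-1$ times the oscillation of $f$ on it. In $B_j$ we have $m-1\le\epsilon|B_j|$, and the oscillations sum to at most $4\tau_j$. Hence

$$\|f-\Pi f\|\le4\epsilon\sum_j\tau_j|B_j|\le4\epsilon\sum_j\tilde p(B_j)\le4\epsilon.$$

For an irregular $x\in B_j$, the numbers $p(x)$ and $\tilde p(x)$ differ by a factor of at least $2$. Therefore

$$|p(x)-f(x)|\le p(x)+4\tau_j\le C\big(\sqrt{\tilde p(x)}-\sqrt{p(x)}\big)^2.$$

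By (8), irregular symbols contribute at most $Ck/n\le C\epsilon$ to $\mathbb E\|p-f\|$.

Finally, condition on the first batch and restrict to the regular symbols of $B_j$. Their true order is by decreasing probability, with ties resolved by index. On this set,

$$\sum_x|p(x)-f(x)|=\int_0^{4\tau_j}\big|\{p>t\}\triangle\{f>t\}\big|\,dt.$$

The two sets in the integrand are initial segments, of equal length, of the true and the computed order. Each unordered pair of regular symbols is drawn with probability at least $\tau_j^2/2$ per observation. Lemma 4.2 with $\lambda=n\tau_j^2/2$ bounds the expectation of the integral by $48/(n\tau_j)$. The sum over $j$ is at most $96/(n\tau_0)\le96\epsilon$.

Counting, bucketing and topological sorting all take $O(n+k)$ operations. ∎

## Appendix D. Proofs of Section 5

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $d_H$ be the Hamming distance. We use Assouad's method (see Tsybakov, 2009) in the following form.

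**Lemma D.1.** *Let $\mathcal Q=\{p_\omega:\omega\in\{\pm1\}^m\}$ satisfy $\|p_\omega-p_{\omega'}\|=\alpha\,d_H(\omega,\omega')$ with $\alpha m\ge20\epsilon$. Let $P_\omega$ be the law of one observation under $p_\omega$. If $H^2(P_\omega,P_{\omega'})\le\chi$ whenever $d_H(\omega,\omega')=1$, then $n(\mathcal Q,\epsilon)\ge1/(100\chi)$.*

*Proof.* If $n\chi\le1/100$, neighboring laws of the $n$ observations are within total variation $1/10$. For uniform $\omega$, every estimator $\hat\omega$ then has $\mathbb Ed_H(\hat\omega,\omega)\ge0.45m$. On the other hand, projecting a successful estimator onto $\mathcal Q$ gives $d_H(\hat\omega,\omega)\le2\epsilon/\alpha\le m/10$ with probability at least $2/3$. This implies $\mathbb Ed_H(\hat\omega,\omega)\le m/10+m/3<0.45m$, a contradiction. ∎

### D.1. A Family of Hard Instances

Fix an integer $m\ge1$ and reals $\theta,v>0$ with $\sqrt\epsilon/8\le mv\le1/8$. For $i=1,\dots,2m$, let $E_i$ be a block of $\lceil e^{i\theta}\rceil$ symbols, each of probability $ve^{-i\theta}$. Each block has mass in $[v,2v]$. The remaining mass is at least $1/2\ge4v$. Spread it evenly over a block $E_0$ whose symbols have probability at least $2v$. Call this distribution $p_0$.

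Choose $b$ with $5\epsilon\le mvb\le8\epsilon$. For small $\epsilon_0$, we have $b\le64\sqrt\epsilon\le1/16$. Obtain $p_\omega$ by moving mass $\omega_ibv$ uniformly from $E_{2i}$ to $E_{2i-1}$, for each $i\le m$. Ties between distinct blocks occur for only finitely many values of $b$, which we avoid. The separation in Lemma D.1 holds with $\alpha=4bv$.

**Lemma D.2.** *Let $S=\sum_{l\ge1}e^{-\beta(l\theta-4b)_+}$, with the convention $\infty\cdot0=0$. If*

$$v\gamma^2\min\{1,\beta b\}^2S\le Cb^2,\tag{9}$$

*then this family has sample complexity at least $cm^2v/\epsilon^2$.*

*Proof.* Each probability changes by a relative amount at most $b$, so $|\ell_{p_\omega}-\ell_{p_0}|\le4b$. We first show that, given $(x,y)$, the squared Hellinger distance between the label laws under any two members of the family is at most

$$16\gamma^2\min\{1,\beta b\}^2\exp\big(-\beta(|\ell_{p_0}(x,y)|-4b)_+\big).\tag{10}$$

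For finite $\beta$, the curve $t\mapsto\big(\sqrt{(1+\psi(t))/2},\sqrt{(1-\psi(t))/2}\big)$ has speed

$$\frac{\psi'(t)}{2\sqrt{1-\psi(t)^2}}\le\frac{\gamma\beta}2e^{-\beta|t|/2}.$$

Integrating over $[\ell_{p_0}-4b,\ell_{p_0}+4b]$ gives (10). For $\beta=\infty$, ties are the same under all members. The label laws can differ only if $|\ell_{p_0}|\le4b$, and then their squared distance is at most $2(1-\sqrt{1-\gamma^2})\le2\gamma^2$.

Now let $\omega$ and $\omega'$ differ only in coordinate $i$. By the triangle inequality, $H^2(P_\omega,P_{\omega'})$ is at most $2H^2(p_\omega^{\otimes2},p_{\omega'}^{\otimes2})$ plus twice the expected squared distance between the label laws. The first term is at most $Cvb^2$.

The label laws differ only if one sample lies in $E_{2i-1}\cup E_{2i}$ and the other lies in a different block from it. Between blocks $E_j,E_{j'}$ with $j,j'\ge1$, we have $|\ell_{p_0}|=|j-j'|\theta$. Between such a block and $E_0$, we have $|\ell_{p_0}|-4b\ge\log2-1/4\ge1/4$. Hence

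$$H^2(P_\omega,P_{\omega'})\le C\Big(vb^2+v\min\{1,\beta b\}^2e^{-\beta/4}+v^2\gamma^2\min\{1,\beta b\}^2S\Big)\le Cvb^2,$$

by (9) and the boundedness of $\beta^2e^{-\beta/4}$. Since $vb^2\le64\epsilon^2/(m^2v)$, Lemma D.1 concludes the proof. ∎

We use two choices of parameters.

**Choice (a): $v=\Gamma/(8m)$ and $\theta=R/(4m)$.** This is admissible because $\sqrt\epsilon\le\Gamma\le1$. Comparison with an integral gives $S\le(4b+1/\beta)/\theta$. So the left side of (9) is at most

$$\frac{5v\gamma^2}{\theta}\min\{b,\beta b^2\}=\frac52\cdot\frac{\gamma^2\Gamma}R\min\{b,\beta b^2\}.$$

By (1), either $\Gamma\le2\sqrt{R\epsilon}/\gamma$ or $\Gamma\le2R/(\gamma^2\beta)$. In the first case $\gamma^2\Gamma/R\le4\epsilon/\Gamma\le b$. In the second, $\gamma^2\Gamma/R\le2/\beta$. Thus (9) holds, and the lower bound is $c\Gamma m/\epsilon^2$.

**Choice (b): $v=1/(8m)$ and $\theta=512\epsilon+4\log(e+\beta)/\beta$.** The last term is zero for $\beta=\infty$. Here $\theta\ge8b$, so $S\le2(e+\beta)^{-2}$, with $S=0$ for $\beta=\infty$. Thus (9) holds, and the lower bound is $cm/\epsilon^2$.

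### D.2. Proof of Theorem 5.1

Take $|E_0|=\lfloor p_0(E_0)/(2v)\rfloor\ge2$, so that the symbols of $E_0$ have probability in $[2v,3v]$. All probabilities then lie in $[\frac{15}{16}ve^{-2m\theta},3v]$. If $m\theta\le R/4$, this interval has logarithmic length at most $R/2+\log3.2\le R$. If $m\le V$, the family has at most $e^V$ members.

Choice (a) with $m=\lfloor V\rfloor$ gives the lower bound $c\Gamma V/\epsilon^2$.

Now let $\theta$ be as in choice (b), so that $R/(4\theta)\ge cD'$. If $R/(4\theta)\ge1$, take $m=\lfloor\min\{V,R/(4\theta)\}\rfloor$ to get $c\min\{V,D'\}/\epsilon^2$. The harder of the two families proves the theorem, because

$$\max\{\Gamma V,\min\{V,D'\}\}\ge\tfrac12\min\{V,\Gamma V+D'\}.$$

If $R/(4\theta)<1$, then $\theta>3/4$, which forces $\beta\le C$ and $\Gamma\ge c$. In that case choice (a) already gives $cV/\epsilon^2$. ∎

### D.3. Proof of the Lower Bound in Theorem 4.1

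Let $\beta=\infty$ and $\gamma=1$. Let $E_0$ be a single symbol, and give unused symbols probability zero. Suppose first that $k\ge25$.

In choice (a) with $R=1$, we have $\Gamma=\sqrt\epsilon$, and every block $E_i$ with $i\ge1$ has two symbols. Taking $m=\lfloor(k-1)/4\rfloor$ gives $ck/\epsilon^{3/2}$.

In choice (b), we have $\theta=512\epsilon\le1/2$. The blocks $E_1,\dots,E_{2m}$ contain at most $2\sum_{i\le2m}e^{i\theta}\le6(e^{2m\theta}-1)/\theta$ symbols. They therefore fit in the alphabet for

$$m=\left\lfloor\frac{\log(1+(k-1)\theta/6)}{2\theta}\right\rfloor.$$

We have $m\ge1$, since $e^{2\theta}\le1+4\theta$. This gives $c\log(1+k\epsilon)/\epsilon^3$.

For $2\le k<25$, the claimed order is $\epsilon^{-2}$. Apply Lemma D.1 with $m=1$ to the distributions $(2/3\pm5\epsilon,\,1/3\mp5\epsilon)$, which generate the same preferences. ∎

## Appendix E. Hölder Densities

We prove Corollary 3.3. Constants here may depend on $s$, $d$ and $\Lambda$.

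**Upper bound.** The $s$-Hölder ball on $[0,1]^d$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). So $\mathcal H$ contains an $\epsilon$-net of dimension $V\le C\epsilon^{-d/s}$. The interval $J=[\log\epsilon,\log\Lambda]$ gives range $R=\log(\Lambda/\epsilon)$. Apply Theorem 3.1 and rescale $\epsilon$.

**Lower bound.** Let $\phi$ be a fixed smooth nondecreasing density on $[0,1]$ that vanishes on $[0,1/2]$. Set

$$p_0(x)=\sqrt\epsilon\,(1+x_1)+\big(1-\tfrac32\sqrt\epsilon\big)\phi(x_1).$$

Tile $[0,1/2]^d$ with $m=\lceil\epsilon^{-1/s}\rceil^d$ equal cubes. Obtain $p_\omega$ by adding, on cube $i$, $\omega_i$ times a rescaled copy of a fixed smooth, compactly supported, zero-mean bump of height $A\epsilon$. Choose $A=A(d)$ so that the separation in Lemma D.1 holds. For small $\epsilon$, every $p_\omega$ is a density with Hölder norm at most some $\Lambda_0(s,d)$.

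Consider two neighbors. On the cube where they differ, both densities are of order $\sqrt\epsilon$. Hence $H^2(p_\omega^{\otimes2},p_{\omega'}^{\otimes2})\le C\epsilon^{3/2}/m$.

A label can differ only if one sample lies in that cube and the two values of $p_0$ are within $2A\epsilon$. The first event has probability at most $C\sqrt\epsilon/m$. Since $\partial_1p_0\ge\sqrt\epsilon$, the second confines the other sample to a slab of width at most $4A\sqrt\epsilon$, on which the density is at most $C\sqrt\epsilon$. So the labels differ with probability at most $C\epsilon^{3/2}/m$.

Lemma D.1 with $\chi=C\epsilon^{3/2}/m$ gives $n(\mathcal H,\epsilon)\ge c\epsilon^{-d/s-3/2}$. ∎
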